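\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\T}{\top}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}

\title{A sharp client-size threshold for one-shot differentially private sliced inverse regression in a Gaussian model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated sliced inverse regression, each client uploads a perturbed $p\times H$ matrix of slice means once. He, Zhang and Chen proposed to reduce the cost of privacy by using the singular space of this local matrix. We determine when an improvement in rate is possible. We work in a Gaussian model with one direction, $H\le p$ equally likely unordered slices, and a signal of strength $\lambda\le 1/50$ that is spread over the slices. There are $K$ clients with $n$ records each, $\epsilon\le1$, and $\delta$ is polynomially small. The answer changes at $n_*=(pH)^{1/2}/\lambda$, provided $n_*/H$ exceeds a logarithmic factor. For fixed $\eta\in(0,1)$ and $n\le(1-\eta)n_*$, every one-shot $(\epsilon,\delta)$-private protocol has squared error at least of order $\min\{1,Hp^2/(Kn^2\epsilon^2\lambda)\}$, and i.i.d.\ Gaussian noise is optimal up to $\log(1/\delta)$. For $n\ge(1+\eta)n_*$ and fixed $\epsilon$, privatizing the rank-one approximation of the local matrix removes the factor $H$ and is optimal up to logarithms. The minimax risk can thus drop by a power of the dimension when the clients grow by an arbitrarily small fixed percentage.
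\end{abstract}

\section{Introduction}

Sensitive records are often held by many small sites, none of which has enough data to fit a model alone. Sufficient dimension reduction is a natural first step in a joint analysis. It seeks the smallest subspace $\mathcal S_{Y|X}$ such that the response $Y$ depends on $X\in\R^p$ only through the projection of $X$ on that subspace. Sliced inverse regression (SIR, \cite{li}) estimates it from the means of $X$ within $H$ slices, or classes, of the response.

He, Zhang and Chen \cite{he} introduced federated SIR (FSIR), in which each client sends its noisy slice mean matrix and covariance matrix to a server in a single round. Besides i.i.d.\ Gaussian noise, they proposed a vectorized Gaussian mechanism whose covariance follows the left singular vectors of the local slice mean matrix. They established consistency and reported numerical gains for the second mechanism. This raises the question of how much any one-shot protocol can gain from the singular space of the local data. The following example shows that the answer is very sensitive to the size of a client.

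\begin{example}[Two percent more records]\label{ex}
Consider discriminant analysis with $H=\lfloor p^{1/2}\rfloor$ Gaussian classes whose means lie on an unknown line, as specified in Section~\ref{sec:problem}. Take $K=p$ clients, signal strength $\lambda=1/50$ and privacy level $(1,p^{-5})$. Put $n_*=(pH)^{1/2}/\lambda$ and let $p\to\infty$. With $0.99n_*$ records per client, no one-shot private protocol estimates the line consistently over the model. With $1.01n_*$ records per client, one such protocol has squared error $O(p^{-1/2}\log^5p)$. Both claims follow from Corollary~\ref{cor}. In neither case can a single client estimate the line, even without privacy.
\end{example}

The value $n_*$ is the spectral threshold \cite{bbp,bgn,feldman} at which the leading \emph{right} singular vector of one client's matrix becomes informative. This vector says how the slices should be weighted. A client that can estimate it need not spread its privacy budget over $H$ columns. Our contributions are as follows; all of them concern the model and privacy levels in Conditions~\ref{c1} and~\ref{c2}.

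First, we prove a lower bound for all one-shot protocols with $n\le(1-\eta)n_*$, when $n_*/H$ exceeds a multiple of $\log H$. Its privacy term is $H$ times the usual one. It shows that i.i.d.\ noise is rate optimal in this range, up to $\log(1/\delta)$. No private choice of the noise covariance, whether or not it depends on the data, can gain more.

Second, we show that the threshold is sharp, including its constant. Above it, the rank-one approximation of the local matrix is typically less sensitive to a record than the matrix itself, by a factor of about $H^{1/2}$. For fixed $\epsilon$ and logarithmically many records per slice, this gives a protocol that is private on every data set and optimal up to logarithms. It does not run in polynomial time.

The closest earlier work is by Xia, Zhang and Cai \cite{xia}, who gave minimax bounds for private SIR with one curator and a bounded number of slices. Federated minimax rates are known for principal component analysis \cite{lcxz} and tensor factor models \cite{cen}. Their upper bounds require each client's own estimate to be informative, and their lower bounds are analogues of the weaker part (i) of our Theorem~\ref{lower}. Gaps between interactive and noninteractive protocols are known in other problems, such as sparse estimation with one record per user \cite{acst} and vertically partitioned regression \cite{acc}. We are not aware of an earlier result that locates a jump in a private federated risk at the local spectral threshold.

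Our lower bound follows the Fisher information approach of \cite{ccv}, which is related to the tracing argument of \cite{cwz}. The new difficulty is that a client may use its other $n-1$ records to choose how the last record is encoded, without ever releasing that choice. We bound this advantage by the operator norms of the client's posterior second moments, and control these norms throughout the range $n\le(1-\eta)n_*$.

We write $[H]=\{1,\dots,H\}$, $e_h$ for a coordinate vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The largest singular value of $A$ is $\sigma_1(A)$. The letter $G$ denotes a matrix with i.i.d.\ $N(0,1)$ entries. Throughout, $\eta\in(0,1)$ is fixed, and $c,C$ are positive constants that depend at most on $\eta$ and may change between lines.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}

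A kernel $Q$ from data sets to a standard Borel space is $(\epsilon,\delta)$-differentially private if $Q(\mathcal S\mid\mathcal D)\le e^\epsilon Q(\mathcal S\mid\mathcal D')+\delta$ for every event $\mathcal S$ and all $\mathcal D,\mathcal D'$ that differ in one record. By \emph{Gaussian noise for sensitivity $\Delta$} we mean i.i.d.\ centered normal entries with variance
\[
\varsigma^2(\Delta)=8\Delta^2\epsilon^{-2}\log(2.5/\delta).
\]
If this noise is added to two matrices at Frobenius distance at most $\Delta$, the resulting laws satisfy the privacy inequality with $(\epsilon/2,\delta/2)$ for $\epsilon\le1$ \cite[Theorem A.1]{dr}.

We use the isotropic inverse regression model \cite{cook}, of the kind used in Model (V) of \cite{he}, with a categorical response.

\begin{condition}\label{c1}
We have $2\le H\le p$ and $0<\lambda\le1/50$. The law of $(X,Y)$ belongs to the class $\mathcal P$ in which $Y$ is uniform on $[H]$ and
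\[
X\mid Y=h\ \sim\ N(\tau v_h\beta,I_p).
\]
Here $\beta\in\R^p$ and $v\in\R^H$ are unknown unit vectors, $\tau>0$, and
\[
\sum_hv_h=0,\qquad \max_hv_h^2\le\frac{12\log H}{H},\qquad \lambda\le\frac{\tau^2}{H}\le2\lambda .
\]
\end{condition}

In this model $E(X)=0$, $\mathcal S_{Y|X}=\operatorname{span}(\beta)$, and $E(X\mid\beta^\T X)$ is linear. The SIR kernel is $\operatorname{cov}\{E(X\mid Y)\}=(\tau^2/H)\beta\beta^\T$, and the slice mean matrix of \cite{he} is $(\tau/H)\beta v^\T$. The bound on $v_h^2$ prevents a few slices from carrying the whole signal.

\begin{condition}\label{c2}
We have $0<\epsilon\le1$ and $0<\delta\le\epsilon^4/(pH)^2$.
\end{condition}

This can be stricter than the convention $\delta=o(1/n)$. Some restriction is needed for a lower bound, since publishing a whole data set with probability $\delta$ is $(0,\delta)$-private.

\subsection{One-shot federated protocols}

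Each of $K$ clients holds $n$ records, and all $N=Kn$ records are i.i.d. In a \emph{one-shot protocol}, client $k$ sends a message $Z_k$ computed from its data, its own randomness and a public random seed. Its kernel is $(\epsilon,\delta)$-private for every value of the seed. Messages may have any length, and clients may use different kernels. The server computes a unit vector $\widetilde\beta$ from the messages and the seed. We study
\[
\mathcal R=\inf_{\text{one-shot protocols}}\ \sup_{\mathcal P}\ E\sin^2\angle(\widetilde\beta,\beta).
\]
The loss is half the square of the projection loss in \cite{he}. Define
\[
r_0=\frac{p}{N\lambda},\qquad r_1=\frac{p^2}{Kn^2\epsilon^2\lambda},\qquad n_*=\frac{(pH)^{1/2}}{\lambda},\qquad L=\log\frac{Np}{\delta}.
\]

\section{Estimation with differential privacy}

\subsection{Perturbing the whole slice matrix}\label{sec:iid}

Our baseline is the i.i.d.\ mechanism of \cite{he}, with radial truncation in place of coordinatewise truncation. Let $\psi$ be the projection onto the centered ball of radius $3p^{1/2}$. Each client uploads $\sum_i\psi(x_i)e_{y_i}^\T$ plus Gaussian noise for sensitivity $6p^{1/2}$. The server returns the leading left singular vector of the sum of the uploads. No covariance estimate is needed, because $\beta$ is an eigenvector of $\operatorname{cov}(X)$.

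\begin{proposition}\label{iid}
Under Conditions~\ref{c1} and~\ref{c2}, this protocol is $(\epsilon,\delta)$-private and its risk is at most $C\bar r$, where $\bar r=r_0+Hr_1\log(1/\delta)$.
\end{proposition}

\subsection{Perturbing its rank-one approximation}

Fix a client. For $J\subseteq[n]$, let $n_h(J)$ be the number of $i\in J$ with $y_i=h$. Let $A_J\in\R^{p\times H}$ have columns
\[
A_Je_h=n_h(J)^{-1/2}\sum_{i\in J:\,y_i=h}x_i ,
\]
with a zero column for an empty slice. Let $F_J$ be the best rank-one approximation of $A_J$, with a fixed measurable rule for ties.

We want to release $F_{[n]}$. Its sensitivity is small only on typical data, so we add a propose-test-release step \cite{dl}. The test uses stable subsets in the manner of Kohli and Laskowski \cite{kl}; see also \cite{lrss,aas}. Given $T$ and $\Delta$, call $I\subseteq[n]$ \emph{stable} if $|I|\ge n-T$ and
\[
\|F_J-F_{J'}\|_F\le\Delta\quad\text{for all }J,J'\subseteq I\text{ with }|J|,|J'|\ge n-2T-1 .
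\]
Let $t(\mathcal D)$ be the minimum of $n-|I|$ over stable sets, or $T+1$ if there is none.

\begin{algo}[Rank-one uploads]\label{alg}
Set $T=\lceil16L/\epsilon\rceil$ and $\Delta=C_1(T^3Lp/n)^{1/2}$, where $C_1$ is a large constant depending on $\eta$.
\begin{enumerate}
\item Each client adds Laplace noise of scale $2/\epsilon$ to $t(\mathcal D)$. If the result exceeds $T/2$, or if no stable set exists, it uploads the zero matrix.
\item Otherwise it takes a largest stable set $I$, the first in a fixed order, and uploads $F_I$ plus Gaussian noise for sensitivity $2\Delta$.
\item The server returns the leading left singular vector of the sum of the uploads.
\end{enumerate}
\end{algo}

\begin{proposition}\label{private}
Under Condition~\ref{c2}, each upload in Algorithm~\ref{alg} is $(\epsilon,\delta)$-private, with no assumption on the data.
\end{proposition}

\section{Theoretical analysis}

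Our main result is part (ii) of the next theorem. All proofs are in the Supplementary material.

\begin{theorem}\label{lower}
Assume Conditions~\ref{c1} and~\ref{c2}.
\begin{enumerate}
\item[(i)] For all $n$ and $K$, we have $\mathcal R\ge c\min\{1,r_0+r_1\}$.
\item[(ii)] If $n_*\ge CH\log H$ for a sufficiently large $C$, and $n\le(1-\eta)n_*$, then for all $K$,
\[
\mathcal R\ge c\min\{1,\ r_0+Hr_1\}.
\]
\end{enumerate}
\end{theorem}

Part (ii) matches Proposition~\ref{iid} up to $\log(1/\delta)$, for every $n$ from $1$ to $(1-\eta)n_*$. It applies to every version of FSIR whose complete upload is $(\epsilon,\delta)$-private. It leaves room for gains by constant factors, such as one may see in simulations with a fixed number of slices.

\begin{theorem}\label{upper}
Assume Conditions~\ref{c1} and~\ref{c2}. If $n\ge CHL/\epsilon$ for a sufficiently large $C$, and $n\ge(1+\eta)n_*$, then
\[
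\mathcal R\le C\,(r_0+L^5\epsilon^{-3}r_1).
\]
The bound is attained by Algorithm~\ref{alg} when $H$ exceeds a sufficiently large multiple of $L^2/\epsilon$, and by the protocol of Section~\ref{sec:iid} otherwise.
\end{theorem}

For fixed $\epsilon$, this matches Theorem~\ref{lower}(i) up to $L^5$. If $\lambda$ is also fixed and $n\asymp n_*$, then $r_1\asymp p/(KH)$ and $r_0=O(r_1)$. The two theorems therefore give the following jump.

\begin{corollary}\label{cor}
Fix $\lambda\in(0,1/50]$, $\epsilon\in(0,1]$ and $a,\eta\in(0,1)$. In the model of Condition~\ref{c1}, let $H=\lfloor p^a\rfloor$, $\delta=p^{-5}$ and $K\le p^2$. For large $p$, with constants depending on the fixed parameters,
\[
\mathcal R\gtrsim\min\Big\{1,\frac pK\Big\}\ \text{ at }n=\lfloor(1-\eta)n_*\rfloor,
\qquad
\mathcal R\lesssim\frac{p\log^5p}{KH}\ \text{ at }n=\lceil(1+\eta)n_*\rceil .
\]
\end{corollary}

The factor $H$ is a cost of communicating only once. With enough clients, the server can learn the slice weights and send them back.

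\begin{proposition}\label{two}
Assume Conditions~\ref{c1} and~\ref{c2}, $K\ge2$, and $\bar r\le c$ for a sufficiently small $c$. There is a two-round protocol, in which each client sends one $(\epsilon,\delta)$-private message, with risk at most $C\{r_0+r_1\log H\log(1/\delta)\}$.
\end{proposition}

\section{Discussion}

In the model studied here, the proposal of \cite{he} to use the local singular space can improve the rate by nearly a factor $H$, but only for clients above the spectral threshold. The gain comes from the right singular vector. When $H=o(p)$, this vector becomes informative long before the left one does.

Several restrictions remain. The lower bound treats the slices as unordered classes; if $v_h$ is known to vary smoothly with $h$, one can merge slices. The upper bounds use one direction and identity within-slice covariance. Theorem~\ref{upper} does not match the lower bound as $\epsilon\to0$, and Algorithm~\ref{alg} examines $n^{O(T)}$ subsets. We leave open whether a polynomial-time protocol reaches the same threshold, and how the risk behaves when $n/n_*\to1$.

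\appendix
\section*{Supplementary material}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Standard tools}

We use Chernoff bounds, chi-squared tail bounds, and Gaussian concentration for Lipschitz functions. The singular values of a $p\times d$ matrix $G$, $d\le p$, lie within $d^{1/2}+x$ of $p^{1/2}$ with probability at least $1-2e^{-x^2/2}$. A uniform unit vector $w\in\R^d$ satisfies $\pr(|\langle w,u\rangle|>x)\le2e^{-dx^2/2}$ for $\|u\|\le1$.

If $W=\beta a^\T+\Xi$, the best rank-one approximation of $W$ is within $2\|\Xi\|$ of $\beta a^\T$ in operator norm. Hence its left and right singular vectors satisfy
\begin{equation}\label{wedin}
\max\{\sin\angle(\widehat u,\beta),\ \sin\angle(\widehat v,a)\}\le2\|\Xi\|/\|a\| .
\end{equation}

We also use the following published results.

\begin{lemma}\label{rmt}
Let $A=\theta\beta v^\T+G\in\R^{p\times d}$ with unit vectors $\beta,v$. Let $\ell_1\ge\dots\ge\ell_d$ be the eigenvalues of $A^\T A$, and put $x_j=(\ell_j-p)/(pd)^{1/2}$. Suppose that $d\to\infty$, $d\le p$, $(d/p)^{1/2}\to\gamma\in[0,1]$ and $\theta^2/(pd)^{1/2}\to s\in(0,\infty)$. Then, in probability:
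\begin{enumerate}
\item[(a)] $x_1\to\gamma+2$ if $s\le1$, and $x_1\to\gamma+s+1/s$ if $s>1$;
\item[(b)] the empirical distribution of the $x_j$ converges weakly to the law $\nu_\gamma$ on $[\gamma-2,\gamma+2]$ with density $\{4-(x-\gamma)^2\}^{1/2}/\{2\pi(1+\gamma x)\}$.
\end{enumerate}
Moreover, $\int(\gamma+2-x)^{-1}d\nu_\gamma(x)=1/(1+\gamma)$.
\end{lemma}

Part (a) is in \cite{bgn} for $\gamma>0$ and in \cite[Theorem 1.1]{feldman} for $\gamma=0$. Part (b) is in \cite{mp} and \cite{by}, respectively, since a rank-one perturbation does not change the limit. The integral is the usual Stieltjes transform at the upper edge.

\subsection{The posterior of one client}

For the lower bound, let $b\sim N(0,I_p/p)$. Independently, let $v$ be uniform on the unit sphere of $\{v:\sum_hv_h=0\}$, a space of dimension $d=H-1$. Under $P_{b,v}$, let $Y$ be uniform and let $X\mid Y=h\sim N(\mu_h,I_p)$, where
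\[
\mu_h=\tau v_hb,\qquad \tau^2=\lambda'H,\qquad \lambda'=(1+\eta/4)\lambda .
\]
In this subsection and the next, expectations include this prior.

We first show that, below the threshold, the posterior second moments have operator norm $O(1/H)$. Related bounds are known for subcritical sample eigenvectors \cite{bkyy} and for spin glasses at high temperature \cite{eag}. A rotation identity gives a short proof of the version we need.

\begin{lemma}\label{bingham}
Let $w$ have density proportional to $\exp(a\,w^\T Bw/2)$ on the unit sphere of $\R^d$, where $a\ge0$ and $B$ is symmetric with eigenvalues $\ell_1\ge\dots\ge\ell_d$. If $z>\ell_1$ and $\omega=\sum_j(z-\ell_j)^{-1}>a$, then
\[
\|E(ww^\T)\|\le\frac1{(z-\ell_1)(\omega-a)} .
\]
\end{lemma}

\begin{proof}
Take $B$ diagonal. By sign symmetry, $E(ww^\T)$ is diagonal, with entries $q_j=Ew_j^2$ that sum to one. For $j\ne1$, apply the rotation generator $w_1\partial_j-w_j\partial_1$ to $w_1w_j\exp(a\,w^\T Bw/2)$. The result integrates to zero over the sphere, so
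\[
q_1-q_j=a(\ell_1-\ell_j)E(w_1^2w_j^2).
\]
Thus $q_1$ is the largest entry, and $(q_1-q_j)/(z-\ell_j)\le aE(w_1^2w_j^2)$ for every $j$. Summing over $j$ gives $q_1\omega-(z-\ell_1)^{-1}\le aq_1$.
\end{proof}

\begin{lemma}\label{post}
Let $A=\theta bv^\T+G\in\R^{p\times H}$, where $1/2\le\theta^2/(pH)^{1/2}\le1-\eta/4$. With probability at least $1-C/H$,
\begin{equation}\label{eq:post}
\|E(vv^\T\mid A)\|+\|E(bb^\T\mid A)\|\le C/H .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $H$ is large. Put $\kappa=\eta/5$ and $\gamma=(d/p)^{1/2}$, so that $\theta^2/p\le(1-\kappa)\gamma$. Given $v$, the rows of $A$ are i.i.d.\ $N(0,I+\theta^2vv^\T/p)$. The posterior density of $v$ is therefore proportional to $\exp(a\|Av\|^2/2)$, where
\begin{equation}\label{eq:a}
a=\frac{\theta^2}{p+\theta^2}\le\frac{(1-\kappa)\gamma}{1+(1-\kappa)\gamma}\le\frac{\gamma}{1+\gamma}-\frac{\kappa\gamma}4 .
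\end{equation}
Let $A_0$ be the $p\times d$ restriction of $A$ to $\{v:\sum_hv_h=0\}$, and define $\ell_j,x_j$ from $A_0$ as in Lemma~\ref{rmt}. For $t\in(0,1)$, put
\[
\Phi(x)=\{\gamma+2+2t-\min(x,\gamma+2+t)\}^{-1}.
\]
As $t\downarrow0$, $\int\Phi\,d\nu_\gamma$ increases to $1/(1+\gamma)$, uniformly in $\gamma\in[0,1]$ by Dini's theorem. Fix $t=t(\eta)$ such that the integral is at least $(1-\kappa/16)/(1+\gamma)$ for every $\gamma$.

With probability at least $1-C/p$ we have $1/2\le\|b\|^2\le1+\kappa$, and then $\theta^2\|b\|^2/(pd)^{1/2}\in[1/4,1]$. Condition on such a $b$ and on $v$. We claim that, with probability at least $1-Ce^{-cd}$,
\begin{equation}\label{eq:bulk}
x_1\le\gamma+2+t,\qquad \frac1d\sum_j\Phi(x_j)\ge\frac{1-\kappa/8}{1+\gamma}.
\end{equation}
As $d\to\infty$, the medians of the two left sides differ from $\gamma+2$ and $\int\Phi\,d\nu_\gamma$ by $o(1)$, uniformly in the other parameters. Otherwise a subsequence with convergent parameters would contradict Lemma~\ref{rmt}. Next, $\sigma_1(A_0)$ is $1$-Lipschitz in $G$, and raising $x_1$ from $\gamma+2+t/2$ to $\gamma+2+t$ raises $\sigma_1(A_0)$ by at least $cd^{1/2}$. Each $\Phi(x_j)$ is a $Cd^{-1/2}$-Lipschitz function of the $j$th singular value. By Mirsky's inequality their average is $C/d$-Lipschitz in $G$. Gaussian concentration now proves \eqref{eq:bulk}.

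Take $z=p+(\gamma+2+2t)(pd)^{1/2}$. By \eqref{eq:a} and \eqref{eq:bulk}, $z-\ell_1\ge t(pd)^{1/2}$ and
\[
\omega-a=\frac\gamma d\sum_j\Phi(x_j)-a\ge\frac{\kappa\gamma}8 .
\]
Lemma~\ref{bingham} shows that $V=E(vv^\T\mid A)$ has norm at most $8/(\kappa td)$. Finally, given $A$ and $v$, the vector $b$ is normal with mean $\theta Av/(p+\theta^2)$ and covariance $I/(p+\theta^2)$. Since $\theta^2\le p$ and $\ell_1\le Cp$,
\[
\|E(bb^\T\mid A)\|\le p^{-1}+\theta^2\ell_1\|V\|/p^2\le C/H. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

The score of one record with respect to $b$ is $S(x,y)=\tau v_y(x-\mu_y)$. The next lemma limits how well the other records can choose a query that is correlated with this score.

\begin{lemma}\label{query}
Let $\mathcal D_-$ consist of $n-1$ records. Let $\varphi:\R^p\times[H]\to[-1,1]$ be chosen using $\mathcal D_-$ and independent randomness, and put $g=\int S\varphi\,dP_{b,v}$. Then $\|g\|^2\le\lambda'$ always. Under the assumptions of Theorem~\ref{lower}(ii), $E\|g\|^2\le C\lambda/H$.
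\end{lemma}

\begin{proof}
Let $f_h(\mu)=E_\xi\varphi(\mu+\xi,h)$, where $\xi\sim N(0,I_p)$. Then $\nabla f_h(\mu)=E_\xi\{\xi\varphi(\mu+\xi,h)\}$ has norm at most one, and
\[
g=\frac\tau H\sum_hv_h\nabla f_h(\mu_h).
\]
This proves $\|g\|^2\le\lambda'$. For the second claim we may therefore discard events of probability $O(1/H)$.

\emph{Step 1: completing the slices.} Put $m=(1-\eta/2)n_*/H$. The count $n_h$ of slice $h$ in $\mathcal D_-$ has mean at most $(1-\eta/2)m$, and $m\ge C\log H$. By a Chernoff bound, $\max_hn_h\le m$ with probability at least $1-1/H$. Condition on such labels, which are independent of $(b,v)$.

Add to the sum of the records in slice $h$ an auxiliary vector with law $N\{(m-n_h)\mu_h,(m-n_h)I_p\}$, drawn independently given $(b,v)$, and divide by $m^{1/2}$. The resulting columns form a matrix $A=\theta bv^\T+G$ with
\[
\theta^2=m\tau^2=(1-\eta/2)(1+\eta/4)(pH)^{1/2}.
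\]
The matrix $A$ is sufficient for $(b,v)$ in the experiment that consists of $\mathcal D_-$ and the auxiliary vectors. Hence the posterior given $(A,\varphi)$ is the posterior given $A$. By Lemma~\ref{post}, we may restrict to the $A$-measurable event \eqref{eq:post}.

\emph{Step 2: the linear term.} Let $U$ have columns $\nabla f_h(0)$, and put $g_0=(\tau/H)Uv$. Since $\|U\|_F^2\le H$,
\[
E(\|g_0\|^2\mid A,\varphi)\le(\tau^2/H)\,\|E(vv^\T\mid A)\|\le C\lambda/H .
\]

\emph{Step 3: the remainder.} The Hermite expansion of $\varphi(\cdot,h)$ gives
\[
f_h(\mu)=\sum_{j\ge0}\langle\Psi_j,\mu^{\otimes j}\rangle/j!,\qquad \sum_j\|\Psi_j\|_F^2/j!\le1,
\]
with symmetric tensors $\Psi_j$. Write $\Psi_j[\mu]$ for contraction in one index. Define a positive semidefinite matrix $B_h$ by $\mu^\T B_h\mu=\sum_{j\ge2}\|\Psi_j[\mu]\|_F^2/j!$. It depends only on $\varphi$, and $\tr B_h\le1$. By the Cauchy--Schwarz inequality and $j!/\{(j-1)!\}^2\le2/(j-2)!$,
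\[
\|\nabla f_h(\mu)-\nabla f_h(0)\|^2
\le\Big\{\sum_{j\ge2}\frac{\|\Psi_j[\mu]\|_F\|\mu\|^{j-2}}{(j-1)!}\Big\}^2
\le2e^{\|\mu\|^2}\mu^\T B_h\mu .
\]
A second application, to the sum over $h$, gives
\begin{equation}\label{eq:rem}
\|g-g_0\|^2\le2\lambda'^2\Big(\sum_hv_h^4e^{\|\mu_h\|^2}\Big)\sum_hb^\T B_hb .
\end{equation}
Generate $v$ by centering and normalizing $\zeta\sim N(0,I_H)$. With probability at least $1-C/H$, we have $|\bar\zeta|\le1$, $\sum_h(\zeta_h-\bar\zeta)^2\ge H/2$ and $\|b\|^2\le2$. In that case
\[
Hv_h^2\le4(\zeta_h^2+1),\qquad\|\mu_h\|^2\le10\lambda(\zeta_h^2+1)\le(\zeta_h^2+1)/5 .
\]
The i.i.d.\ variables $(\zeta_h^2+1)^2e^{(\zeta_h^2+1)/5}$ have finite variance. By Chebyshev's inequality, the first sum in \eqref{eq:rem} is at most $C/H$ outside an event of probability $C/H$. Outside that event, $\|g-g_0\|^2\le C\lambda^2H^{-1}\sum_hb^\T B_hb$. On \eqref{eq:post}, the conditional mean of this upper bound given $(A,\varphi)$ is at most $C\lambda^2/H$. Together with Step 2, this proves the lemma.
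\end{proof}

Let $\Gamma=2\lambda$ for part (i) of the theorem, and $\Gamma=C\lambda/H$ with $C\ge1$ for part (ii). In both cases $\Gamma\ge\lambda/H$, and Lemma~\ref{query} gives $E\|g\|^2\le\Gamma$.

\begin{lemma}\label{fisher}
Let $Z$ be an $(\epsilon,\delta)$-private message of one client. Put $S_i=S(x_i,y_i)$ and $w(Z)=E(\sum_iS_i\mid Z,b,v)$. Then
\[
E\|w(Z)\|^2\le\min\{2n\lambda p,\ Cn^2\epsilon^2\Gamma\}.
\]
\end{lemma}

\begin{proof}
The first bound follows from Jensen's inequality and $E\|\sum_iS_i\|^2=n\lambda'p$. For the second, let $M^2=\lambda p^2H/\epsilon^2$ and $\bar w=w\,1\{\|w\|\le M\}$. We suppress the dependence of these functions on $(b,v)$. Given $v$ and the labels, $\sum_iS_i$ is centered normal with covariance $\tau^2\sum_iv_{y_i}^2I_p$. Since $Ev_h^4\le C/H^2$,
\[
E\|w-\bar w\|^2\le M^{-2}E\Big\|\sum_iS_i\Big\|^4\le CM^{-2}n^2\lambda^2p^2=Cn^2\epsilon^2\lambda/H .
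\]
It remains to bound $\mathcal J=E\|\bar w(Z)\|^2=\sum_iE\langle\bar w(Z),S_i\rangle$.

Fix $i$ and the other records $\mathcal D_-$. Let $Q_{x,y}$ be the law of $Z$ when record $i$ is $(x,y)$, and let $Q_*=Q_{0,1}$. Take the density of the absolutely continuous part of $Q_{x,y}$ with respect to $Q_*$, and clip it to $[e^{-\epsilon},e^\epsilon]$. Write the result as $1+2\epsilon\varphi_z(x,y)$, so that $|\varphi_z|\le1$. The privacy inequality, used in both directions, gives
\[
Q_{x,y}(dz)=\{1+2\epsilon\varphi_z(x,y)\}Q_*(dz)+\rho_{x,y}(dz),
\]
where the signed measure $\rho_{x,y}$ has total absolute mass at most $2\delta$.

Draw $Z_*\sim Q_*$, and let $g$ be the vector of Lemma~\ref{query} for $\varphi=\varphi_{Z_*}$. This query is chosen using only $\mathcal D_-$ and independent randomness. The constant term in the decomposition contributes nothing, because $E(S_i\mid\mathcal D_-,b,v)=0$. Therefore
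\[
E\langle\bar w(Z),S_i\rangle\le2\epsilon E\langle\bar w(Z_*),g\rangle+2\delta M E\|S_i\| .
\]
Privacy also gives $E\|\bar w(Z_*)\|^2\le e\mathcal J+\delta M^2$. Summing over $i$,
\[
\mathcal J\le2n\epsilon\,\Gamma^{1/2}(e\mathcal J+\delta M^2)^{1/2}+2n\delta M(2\lambda p)^{1/2}.
\]
By Condition~\ref{c2}, both $\delta M^2$ and $\delta M(\lambda p)^{1/2}$ are at most $\epsilon^2\lambda/H$. Solving the inequality gives $\mathcal J\le Cn^2\epsilon^2\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We use the integration by parts behind the van Trees inequality. For part (i), take $\eta=1/2$ in the prior. Let $\mathcal V$ be the event $\max_hv_h^2\le12\log H/H$. Then $\pr(\mathcal V)\ge1-2H^{-2}\ge1/2$. Choose a smooth $\chi:\R^p\to[0,1]$ with $\|\nabla\chi\|\le C$ that equals one for $1\le\|b\|^2\le5/4$ and is supported on $(1+\eta/4)^{-1}\le\|b\|^2\le3/2$. Then $E\chi(b)\ge c$, uniformly in $p$. On $\mathcal V$ and the support of $\chi$, the law $P_{b,v}$ belongs to $\mathcal P$, with $\beta=b/\|b\|$.

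Consider a protocol with maximal risk $r$, and put $\Pi=I-\widetilde\beta\widetilde\beta^\T$. Fix $v$, the data, the seed and the messages. The vector field $b\mapsto\Pi b$ then has divergence $p-1$. The message kernels do not involve $b$, so integration by parts in $b$ gives
\[
(p-1)E(1_{\mathcal V}\chi)=-E\big[1_{\mathcal V}\big\langle\Pi b,\ \nabla\chi+\chi\,(S_{\rm all}-pb)\big\rangle\big],
\]
where $S_{\rm all}$ is the score of all $N$ records. We may replace $S_{\rm all}$ by its conditional mean given $(b,v)$, the seed and the messages. This mean is $\sum_kw_k(Z_k)$, with $w_k$ as in Lemma~\ref{fisher}. Its summands are independent and centered given $(b,v)$ and the seed.

On the support of $\chi$ we have $\|\Pi b\|^2\le(3/2)\sin^2\angle(\widetilde\beta,\beta)$. The Cauchy--Schwarz inequality and Lemma~\ref{fisher} now yield
\[
cp^2\le r\,\big[\,p^2+K\min\{n\lambda p,\ n^2\epsilon^2\Gamma\}\big].
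\]
Substituting the two values of $\Gamma$ proves (i) and (ii).
\end{proof}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{iid}]
Replacing a record changes the matrix by at most $6p^{1/2}$ in Frobenius norm, which proves privacy. For the risk, assume $\bar r\le1$. Then $N^2\ge H^3$, so $x=N/H\ge H^{1/2}$. The pooled slice counts $N_h$ all lie in $[x/2,2x]$, except with probability at most $2x^2e^{-x/8}\le C/x\le Cr_0$. Condition on such labels.

By symmetry, $E\psi(t\beta+\xi)=\varrho(t)\beta$ for a function with $\varrho(0)=0$. The Jacobian of $\psi$ lies between $0$ and $I$, and equals $I$ inside the ball. Thus for $|t|\le p^{1/2}$,
\[
3/4\le\pr(\|\xi\|<2p^{1/2})\le\varrho'(t)\le1 .
\]
Since $\tau\le p^{1/2}$, the sum $W$ of the uploads has mean $\beta a^\T$, where $a_h=N_h\varrho(\tau v_h)$ is $x\tau v_h$ times a number in $[3/8,2]$. In particular, $\|a\|^2\ge cN^2\lambda/H$.

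For unit vectors $u,u'$, the variable $u^\T Wu'$ is a Lipschitz function of the underlying standard normal variables, with squared constant at most $s^2=2N/H+K\varsigma^2(6p^{1/2})$. Gaussian concentration and a union bound over $1/4$-nets of the two spheres give
\begin{equation}\label{eq:net}
\pr\{\|W-\beta a^\T\|>Cs(p^{1/2}+t)\}\le e^{-t^2},\qquad t\ge0 .
\end{equation}
Since $ps^2/\|a\|^2\le C\bar r$, the result follows from \eqref{wedin}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{private}]
Let $\mathcal D,\mathcal D'$ differ in record $i$. If $I$ is stable for $\mathcal D$ and $|I|>n-T$, then $I\setminus\{i\}$ is stable for $\mathcal D'$. Hence $|t(\mathcal D)-t(\mathcal D')|\le1$, and the Laplace test is $(\epsilon/2,0)$-private.

Suppose both data sets have stable sets, and let $I,I'$ be the selected ones. They agree on $J=(I\cap I')\setminus\{i\}$, and $|J|\ge n-2T-1$. Comparing with $F_J$ gives $\|F_I(\mathcal D)-F_{I'}(\mathcal D')\|_F\le2\Delta$. Composition then gives the privacy inequality for this pair.

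If one data set has no stable set, its upload is zero. The other has $t\ge T$, so its upload is nonzero with probability at most $e^{-\epsilon T/4}\le\delta$. The two laws are then within $\delta$ in total variation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{two}]
The first $\lfloor K/2\rfloor$ clients follow Section~\ref{sec:iid}. With $W$ and $a$ defined for these clients as above, let $\bar a=a/\|a\|$. On the event that the counts are balanced, $\bar a_h$ is $v_h$ times a number in $[3/16,16/3]$. Hence $|\bar a_h|\le c_H:=(16/3)(12\log H/H)^{1/2}$.

The server clips each coordinate of the leading right singular vector of $W$ to $[-c_H,c_H]$, and broadcasts the result $u$. Then $\|u\|\le1$. By \eqref{wedin} and \eqref{eq:net}, $\|u-\bar a\|\le1/20$ up to an irrelevant sign, except with probability
\[
Cr_0+e^{-cp/\bar r}\le Cr_0+C\bar r/H\le C\{r_0+r_1\log(1/\delta)\}.
\]
Each remaining client uploads $\sum_iu_{y_i}\psi(x_i)$ plus Gaussian noise for sensitivity $6c_Hp^{1/2}$, and the server normalizes the sum. Given such a $u$, one summand has second moment at most $9p/H$ and mean $H^{-1}\sum_hu_h\varrho(\tau v_h)\beta$, where
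\[
\sum_hu_h\varrho(\tau v_h)\ge(9/64-1/20)\tau .
\]
The total therefore has a mean parallel to $\beta$ with squared norm at least $cN^2\lambda/H$. Its total variance is at most $C\{Np/H+Kp^2c_H^2\epsilon^{-2}\log(1/\delta)\}$. The ratio of these quantities bounds the conditional risk and has the stated order.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

We return to a fixed law in $\mathcal P$. Put $\ell_+=(p^{1/2}+H^{1/2})^2$.

\begin{lemma}\label{gap}
Let $A=\theta\beta w^\T+G\in\R^{p\times H}$, where $\|w\|=1$ and $\theta^2\ge(1+\eta/2)(pH)^{1/2}$. There is $c_0=c_0(\eta)>0$ such that, with probability at least $1-Ce^{-cH}$,
\[
\sigma_1(A)^2\ge\ell_++2c_0\theta^2,\qquad\|G\|^2\le\ell_++c_0\theta^2,\qquad\|A^\T A-pI\|\le C\theta^2 .
\]
If $H$ is sufficiently large, the best rank-one approximation $F$ of $A$ satisfies
\[
EF=\alpha\beta w^\T\ \text{ with }\alpha\ge c\theta,\qquad E\|F-EF\|_F^2\le Cp .
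\]
\end{lemma}

\begin{proof}
If $\theta^2\le20(pH)^{1/2}$, the first inequality follows from Lemma~\ref{rmt}(a), since $s+1/s-2\ge c$ for $s\ge1+\eta/2$. Uniformity and the probability bound follow from the subsequence and concentration argument used for \eqref{eq:bulk}. If $\theta^2>20(pH)^{1/2}$, then $\ell_+\le p+0.15\theta^2$, while $\sigma_1(A)^2\ge\|\theta\beta+Gw\|^2\ge p+\theta^2/2$ with probability at least $1-Ce^{-cH}$.

The second inequality follows from the tail bound for $\|G\|$. The third follows from $\theta^2\ge(pH)^{1/2}\ge H$ and
\[
\|A^\T A-pI\|\le\theta^2+2\theta\|G^\T\beta\|+\|G^\T G-pI\| .
\]
The same bounds show that $\sigma_1(A)^2-\|G\|^2$ has second moment at most $C\theta^4$. It is at least $c_0\theta^2$ outside an event of probability $Ce^{-cH}$, so its mean is at least $c_0\theta^2/2$ for large $H$.

We identify $EF$ by symmetry, as is done for distributed principal components in \cite{fan}. The law of $F$ is invariant under orthogonal maps on the left that fix $\beta$, and under those on the right that fix $w$. Hence $EF=\alpha\beta w^\T$. Writing $F=\sigma_1\widehat u\widehat v^\T$, we have
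\[
\theta\,\beta^\T Fw=\sigma_1(\sigma_1-\widehat u^\T G\widehat v)\ge\sigma_1(\sigma_1-\|G\|)\ge(\sigma_1^2-\|G\|^2)/2 .
\]
Thus $\alpha\ge c_0\theta/4$. Finally, $F-\theta\beta w^\T$ has rank at most two and operator norm at most $2\|G\|$. This gives the variance bound.
\end{proof}

Call $J\subseteq[n]$ \emph{balanced} if $(1-\eta/4)n/H\le n_h(J)\le2n/H$ for all $h$. Given the labels, $A_J=\theta_J\beta v_J^\T+G$, where $v_J$ is a unit vector and $\theta_Jv_{J,h}=\tau n_h(J)^{1/2}v_h$. If $J$ is balanced and $n\ge(1+\eta)n_*$, then
\begin{equation}\label{eq:bal}
(1+\eta/2)(pH)^{1/2}\le(1-\eta/4)n\lambda\le\theta_J^2\le4n\lambda ,
\end{equation}
and $v_{J,h}$ is $v_h$ times a number in $[1/2,2]$.

Deleting a record moves $A_J$ by about $(pH/n)^{1/2}$. The next lemma shows that $F_J$ moves much less. That spread-out singular vectors reduce the cost of privacy is an idea of Hardt and Roth \cite{hr}. Typical sensitivities of spectral projectors in the spiked covariance model are studied in \cite{cxz}.

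\begin{lemma}\label{delete}
Under the assumptions of Theorem~\ref{upper}, condition on the labels. Let $i\in J$, and suppose that $J$ and $J\setminus\{i\}$ are balanced. If $\log H\le u\le cH$ for a sufficiently small $c$, then with probability at least $1-Ce^{-u}$,
\[
\|F_J-F_{J\setminus\{i\}}\|_F\le C(pu/n)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $A=A_J$, $A'=A_{J\setminus\{i\}}$, $\theta=\theta_J$, $h=y_i$ and $q=n_h(J)\asymp n/H$. The standardized residual $\zeta=\{q/(q-1)\}^{1/2}(x_i-q^{-1/2}Ae_h)$ is $N(0,I_p)$ and independent of $A$. Moreover,
\[
A'=AD-q^{-1/2}\zeta e_h^\T,\qquad D=I-\{1-(1-1/q)^{1/2}\}e_he_h^\T .
\]
With $B=A^\T A-pI$, the change $\Xi=A'^\T A'-A^\T A$ equals
\begin{equation}\label{eq:xi}
\Xi=(DBD-B)+q^{-1}(\|\zeta\|^2-p)e_he_h^\T-q^{-1/2}(DA^\T\zeta e_h^\T+e_h\zeta^\T AD).
\end{equation}

Let $\widehat v,\widehat v'$ be the leading right singular vectors of $A,A'$. Up to sign, the component of $\widehat v$ orthogonal to $v_J$ has a uniformly distributed direction. Also $v_{J,h}^2\le48\log H/H$. Using these facts, and conditioning on $A$ for the bounds involving $\zeta$, we obtain with probability at least $1-Ce^{-u}$ that
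\begin{gather*}
|\widehat v_h|\le C(u/H)^{1/2},\qquad\big|\|\zeta\|^2-p\big|\le C(pu)^{1/2}\le C\theta^2,\\
\|A^\T\zeta\|\le C\|A\|H^{1/2},\qquad|\zeta^\T AD\widehat v|\le C\|A\|u^{1/2}.
\end{gather*}
We may also assume that the three inequalities of Lemma~\ref{gap} hold for both $A$ and $A'$.

Write $DBD-B=(D-I)B+DB(D-I)$. Since $\widehat v$ is an eigenvector of $B$, we get $\|(DBD-B)\widehat v\|\le2\|B\||\widehat v_h|/q$. Hence \eqref{eq:xi} gives
\[
\|\Xi\widehat v\|\le C\{\theta^2q^{-1}(u/H)^{1/2}+\|A\|(u/q)^{1/2}\}.
\]
All eigenvalues of $A'^\T A'$ but the largest are bounded by the squared norm of its noise matrix. Since $\theta_{J\setminus\{i\}}\le\theta$, they are at most $\sigma_1(A)^2-c_0\theta^2$. Project the identity $\{A'^\T A'-\sigma_1(A)^2I\}\widehat v=\Xi\widehat v$ on the orthogonal complement of $\widehat v'$. For $P=\widehat v\widehat v^\T$ and $P'=\widehat v'\widehat v'^\T$, this yields
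\[
\|P'-P\|_F\le C\|\Xi\widehat v\|/\theta^2 .
\]

Both $\|A\|^2$ and $\|A'\|^2$ are at most $p+C\theta^2$. By \eqref{eq:bal}, this is at most $Cpq$ and also at most $C\theta^2(p/H)^{1/2}$. Therefore
\[
\|A'(P'-P)\|_F\le C\Big\{\frac{(pq)^{1/2}}q\Big(\frac uH\Big)^{1/2}+\Big(\frac pH\Big)^{1/2}\Big(\frac uq\Big)^{1/2}\Big\}\le C\Big(\frac{pu}{qH}\Big)^{1/2}.
\]
Since $A'-A$ has only one nonzero column, we also have
\[
\|(A'-A)P\|_F\le(q^{-1}\|A\|+q^{-1/2}\|\zeta\|)\,|\widehat v_h|\le C\{pu/(qH)\}^{1/2}.
\]
The two matrices just bounded add up to $A'P'-AP=F_{J\setminus\{i\}}-F_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
If $H\le CL^2/\epsilon$, Proposition~\ref{iid} already gives the bound. Otherwise $H$ is large, and $u=(2T+3)L$ satisfies $\log H\le u\le cH$. We analyze Algorithm~\ref{alg}, which is private by Proposition~\ref{private}.

Since $n\ge CHL/\epsilon$, all slice counts of all clients lie in $[(1-\eta/8)n/H,\,2n/H]$ with probability at least $1-1/N$. Condition on such labels. We also have $2T+1\le\eta n/(8H)$, so every $J$ with $|J|\ge n-2T-1$ is balanced.

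At each client there are at most $(n+1)^{2T+1}\le e^{(2T+1)L}$ pairs $(J,i)$ with $i\in J$ and $|J|\ge n-2T$. The bound of Lemma~\ref{delete} holds for all of them, except with probability $Ce^{-2L}$. Deleting records one at a time then shows that $[n]$ is stable, if $C_1$ is large enough. In that case the Laplace test fails with probability at most $e^{-4L}$. Hence, outside an event of probability $CKe^{-2L}\le C/N$, every client $k$ uploads its own matrix $F^{(k)}=F_{[n]}$ plus noise.

Since $1/N\le r_0$ and the loss is bounded, it suffices to analyze the ideal sum
\[
W=\sum_kF^{(k)}+K^{1/2}\varsigma G,\qquad\varsigma^2=\varsigma^2(2\Delta)\le CL^5p/(\epsilon^5n),
\]
without conditioning on the tests. Lemma~\ref{gap} and \eqref{eq:bal} give $EF^{(k)}=\alpha_k\beta v^{(k)\T}$, with $\alpha_k\ge c(n\lambda)^{1/2}$ and $\langle v^{(k)},v\rangle\ge1/2$. Thus $EW=\beta a^\T$, where $\|a\|\ge\langle a,v\rangle\ge cK(n\lambda)^{1/2}$. By independence,
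\[
E\|W-EW\|^2\le2\sum_kE\|F^{(k)}-EF^{(k)}\|_F^2+2K\varsigma^2E\|G\|^2\le CKp(1+\varsigma^2).
\]
By \eqref{wedin}, the risk is at most $Cr_0(1+\varsigma^2)\le C(r_0+L^5\epsilon^{-3}r_1)$.
\end{proof}

\end{document}
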